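# A sharp convexity threshold and the number of local minimizers for fractional trust region subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional model extends the conic model by two further horizontal vectors. We ask how many local minimizers its equality constrained trust region subproblem can have. Let $\epsilon\in(0,1)$ bound the product of the trust region radius and the norm of each horizontal vector, and let $d$ be the dimension of the feasible set. If the iterate is feasible, the model matrix is positive definite and $\epsilon\le 1/3$, then the subproblem is equivalent to an explicit second-order cone program and has exactly one local minimizer. None of the three conditions can be dropped, and $1/3$ cannot be increased. If any one is dropped and $d\ge5$, the largest possible number of strict local minimizers lies between $d-3$ and $20d+16$. At an infeasible iterate with $d\ge5$, any horizontal vectors that are not conic on the feasible set give at least $d-2$ strict local minimizers for a suitable gradient and positive definite matrix.

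**Keywords:** Equality constrained optimization; Fractional model; Trust region subproblem; Hidden convexity; Local minimizer

## 1 Introduction

This paper concerns the trial steps of trust region methods for the problem

$$\min_{x\in R^n} f(x)\qquad\text{s.t.}\quad C(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $C:R^n\to R^m$ are smooth and $0\le m<n$. We fix one iteration and omit its index. Let $g$ be the gradient of $f$, $C$ the constraint value, and $A\in R^{n\times m}$ the matrix of constraint gradients, assumed to have full column rank. Classical methods use the quadratic model

$$q(s)=g^Ts+\tfrac12s^TBs, \tag{1.2}$$

where $B$ is symmetric. Martínez [1] proved that a quadratic function has at most one local nonglobal minimizer on a ball.

Davidon [2] introduced the conic model $q(s/(1-a^Ts))$. Its trust region subproblems were studied by Di and Sun [3], Sun and Yuan [4] and Ni [5]. While the denominator stays positive, the substitution $w=s/(1-a^Ts)$ maps a ball onto an ellipsoid, so the theory of the quadratic subproblem carries over.

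Zhu, Ni and Zeng [6] proposed the fractional model

$$\psi(s)=q\bigl(h(s)s\bigr),\qquad h(s)=\frac{1+c^Ts}{(1-a^Ts)(1-b^Ts)}, \tag{1.3}$$

with horizontal vectors $a,b,c\in R^n$. For problem (1.1), Zhu, Ni and Zhang [7] use the subproblem

$$\min_{s\in R^n}\ \psi(s), \tag{1.4}$$

$$\text{s.t.}\quad A^Ts+\theta C=0,\qquad \|s\|\le\Delta, \tag{1.5}$$

where

$$\Delta\max\{\|a\|,\|b\|,\|c\|\}\le\epsilon<1. \tag{1.6}$$

Here $\theta\in(0,1]$ is chosen so that the least-norm solution $\tilde s$ of $A^Ts+\theta C=0$ satisfies $\|\tilde s\|<\Delta$. We assume this and (1.6) throughout. The feasible set is then a ball of dimension $d=n-m$.

The methods of [6–9] solve fractional subproblems approximately, along a ray or a dogleg path. It is natural to ask whether the subproblem is still a disguised convex problem, as the conic one is, and if not, how many local minimizers it can have. We have not found this question in the literature.

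General results do not settle it. Polyak [10] proved that a smooth regular map sends small balls to convex sets, and Xia [11] and Dymarsky [12] improved the radius for quadratic maps. For the map $s\mapsto h(s)s$, Polyak's estimate cannot reach beyond $\epsilon=1/12$ in the worst case (Remark 1), and it gives no description of the image. Local minimizers under one quadratic constraint are counted in [13, 14], but the natural lifting of (1.4)–(1.5) has two. Song, Xia and Liu [15] obtained arbitrarily many local minimizers by joining the quadratic subproblem with a suitably chosen convex problem. Here the nonlinearity is prescribed by (1.3), and only $g$ and $B$ remain to be chosen.

We prove the following results.

1. If $C=0$, $B\succeq0$ and $\epsilon\le1/3$, the subproblem is an explicit second-order cone program (Theorem 2.1). For $B\succ0$ it has one local minimizer. If $\epsilon<1/3$, this uniqueness persists at nearly feasible iterates (Theorem 2.2).
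2. For $d\ge5$, allowing $C\ne0$, or a general symmetric $B$, or any $\epsilon>1/3$ makes at least $d-3$ strict local minimizers possible (Theorem 3.1). In the first two cases this holds for all horizontal vectors, however small, unless the model is conic on the feasible set.
3. There are never more than $20d+16$ strict local minimizers (Theorem 3.2).

Section 2 gives the convex reformulation and the resulting algorithm. Section 3 counts local minimizers. Section 4 contains two small examples, and Section 5 concludes.

All norms are Euclidean. In the proofs we take $\Delta=1$. The general case follows on replacing $(s,a,b,c,g,B)$ by $(s/\Delta,\Delta a,\Delta b,\Delta c,\Delta g,\Delta^2B)$.

## 2 The convex reformulation of the fractional trust region subproblem

Let $\mathcal V$ be the null space of $A^T$, and denote

$$\mathcal B=\{s:\|s\|\le1\},\quad \mathcal S=\mathcal B\cap(\tilde s+\mathcal V),\quad F(s)=h(s)s,\quad W=F(\mathcal S).$$

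Note that $\tilde s\perp\mathcal V$, and that $\tilde s=0$ exactly when $C=0$. The functions

$$\alpha=1-a^Ts,\qquad\beta=1-b^Ts,\qquad\gamma=1+c^Ts$$

are positive on $\mathcal B$, and $h=\gamma/(\alpha\beta)$. Put $J(s)=\alpha+\beta-\alpha\beta/\gamma$. For a unit vector $u$ and $s=tu$, logarithmic differentiation gives

$$\frac{d}{dt}\bigl(t\,h(tu)\bigr)=h\Bigl(\frac1\alpha+\frac1\beta-\frac1\gamma\Bigr)=\frac{hJ}{\alpha\beta}. \tag{2.1}$$

As in the Charnes–Cooper transformation [16], we treat the scaling factor as a variable. Define

$$H(w,r)=(r-a^Tw)(r-b^Tw)-r-c^Tw. \tag{2.2}$$

This is a monic quadratic in $r$. With $p_1=a-b$ and $p_2=a+b+2c$, its discriminant and its larger root are

$$D(w)=1+2p_2^Tw+(p_1^Tw)^2,\qquad r_+(w)=\ell(w)+\tfrac12\sqrt{D(w)}, \tag{2.3}$$

where $\ell(w)=\frac12(1+(a+b)^Tw)$.

**Lemma 2.1** *The map $s\mapsto(F(s),h(s))$ is a diffeomorphism of $\mathcal S$ onto*

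$$Z=\{(w,r):\ r>0,\ w-r\tilde s\in\mathcal V,\ \|w\|\le r,\ H(w,r)=0\}.$$

*Each point of $W$ has at most two preimages in $\mathcal S$, and*

$$\partial_rH\bigl(F(s),h(s)\bigr)=h(s)J(s)\qquad(s\in\mathcal B). \tag{2.4}$$

*If $C=0$, then*

$$W=\{w\in\mathcal V:\ D(w)\ge0,\ \|w\|\le r_+(w)\}. \tag{2.5}$$

*Proof* We have $H(rs,r)=r(r\alpha\beta-\gamma)$. This proves the first assertion, the inverse map being $(w,r)\mapsto w/r$. The second follows because $H(w,\cdot)$ has at most two roots. The derivative in (2.4) equals $h(\alpha+\beta)-1=hJ$.

Let $C=0$. If $w=F(s)$ with $s\in\mathcal S$, then $h(s)$ is a real root, so $D(w)\ge0$ and $\|w\|\le h(s)\le r_+(w)$. Conversely, let $w$ belong to the right side of (2.5). Then $r_+(w)>0$, also for $w=0$ since $r_+(0)=1$. Hence $(w,r_+(w))\in Z$. □

The function $H$ is generally not convex. We correct it by a multiple of the cone constraint. For a general radius, set

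$$H_\mu(w,r)=H(w,r)+\mu\bigl(\|w\|^2-\Delta^2r^2\bigr),\qquad\mu=\tfrac38\|a-b\|^2. \tag{2.6}$$

The next lemma shows that $\mu$ is large enough to make $H_\mu$ convex, and small enough to keep $\partial_rH_\mu\ge0$ at the lifted boundary points.

**Lemma 2.2** *If $\epsilon\le1/3$, then $H_\mu$ is convex and*

$$J(s)\ge2\mu+\tfrac16\bigl(1-3\epsilon\|s\|\bigr)^2\qquad(s\in\mathcal B). \tag{2.7}$$

*Proof* Let $\bar a=(a+b)/2$. The quadratic part of $H_\mu$ is

$$(r-\bar a^Tw)^2-\tfrac14(p_1^Tw)^2+\mu\|w\|^2-\mu r^2.$$

We have $\frac14(p_1^Tw)^2\le\frac23\mu\|w\|^2$ and $r^2\le2(r-\bar a^Tw)^2+\frac29\|w\|^2$. Hence the quadratic part is at least

$$(1-2\mu)(r-\bar a^Tw)^2+\tfrac19\mu\|w\|^2.$$

This is nonnegative because $\mu\le1/6$.

Now let $\tau=-3\bar a^Ts$, so that $|\tau|\le3\epsilon\|s\|\le1$. From $\alpha+\beta=2(1+\tau/3)$, $\alpha\beta\le(1+\tau/3)^2$ and $\gamma\ge2/3$, we get

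$$J(s)\ge2(1+\tau/3)-\tfrac32(1+\tau/3)^2=\tfrac16(3-2\tau-\tau^2).$$

The parallelogram law gives $\|a-b\|^2\le\frac49-4\|\bar a\|^2\le\frac49(1-\tau^2)$. Thus $2\mu\le\frac13(1-\tau^2)$. Subtracting, we obtain $J(s)-2\mu\ge\frac16(1-\tau)^2$, which implies (2.7). □

**Theorem 2.1** *Suppose that $\epsilon\le1/3$. Then $F$ is a homeomorphism of $\{s:\|s\|\le\Delta\}$ onto the convex set*

$$W_0=\{w:\ \|w\|\le\Delta r\ \text{ and }\ H_\mu(w,r)\le0\ \text{ for some }r\}, \tag{2.8}$$

*with inverse $s=w/r_+(w)$. If also $C=0$ and $B\succeq0$, then (1.4)–(1.5) is equivalent to the second-order cone program*

$$\min_{w,r}\ q(w)\qquad\text{s.t.}\quad A^Tw=0,\quad\|w\|\le\Delta r,\quad H_\mu(w,r)\le0. \tag{2.9}$$

*In that case every local minimizer of (1.4)–(1.5) is global, and it is unique when $B\succ0$.*

*Proof* By (2.7), $J>0$ in the interior of $\mathcal B$. By (2.1), $t\,h(tu)$ is strictly increasing on $[0,1]$ for every unit vector $u$. Thus $F$ is injective on the compact set $\mathcal B$, and it is a homeomorphism onto

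$$F(\mathcal B)=\{\rho u:\ \|u\|=1,\ 0\le\rho\le h(u)\}. \tag{2.10}$$

By (2.4), $h(s)$ is the larger root of $H(F(s),\cdot)$. This gives the formula for the inverse.

If $w=F(s)$ with $s\in\mathcal B$, take $r=h(s)$. Then $\|w\|\le r$ and $H_\mu(w,r)=\mu(\|w\|^2-r^2)\le0$. Hence $F(\mathcal B)\subseteq W_0$.

Conversely, suppose that $\|w\|\le r$ and $H_\mu(w,r)\le0$, but $w\notin F(\mathcal B)$. By (2.10), $tw=F(u)$ for some unit vector $u$ and some $t\in(0,1)$. Since $r+c^Tw>0$,

$$H_\mu(tw,tr)=t^2H_\mu(w,r)-t(1-t)(r+c^Tw)<0. \tag{2.11}$$

On the other hand, the convex function $H_\mu(F(u),\cdot)$ vanishes at $h(u)$. Its derivative there is $h(u)(J(u)-2\mu)\ge0$, so it is nonnegative on $[h(u),\infty)$. Since $tr\ge\|tw\|=h(u)$, this contradicts (2.11). Therefore $F(\mathcal B)=W_0$.

By Lemma 2.2, $W_0$ is a projection of a convex set. Finally, $A^Ts=0$ is equivalent to $A^TF(s)=0$, and $\psi=q\circ F$. The remaining assertions follow. □

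When $C=0$, $B\succeq0$ and $\epsilon\le1/3$, a global solution is therefore obtained as follows.

**Algorithm 2.1**

*Step 0.* Input $g,B,A,a,b,c,\Delta$, and set $\mu=\frac38\|a-b\|^2$.

*Step 1.* Compute a solution $(w_*,r_*)$ of (2.9).

*Step 2.* Return $s_*=w_*/r_+(w_*)$, with $r_+$ given by (2.3).

*Remark 1* Polyak's theorem [10] requires the radius to be less than $\sigma/(2L)$, where $\sigma$ is the least singular value of $F'(0)$ and $L$ is a Lipschitz constant of $F'$. If $a=b=c$ and $\|a\|=\epsilon$, then $F'(0)=I$ and $L\ge6\epsilon$. So that theorem can cover $\mathcal B$ only if $\epsilon<1/12$.

Combining a cone constraint with a nonconvex quadratic, as in (2.6), is a known way to construct convex hulls; see Burer and Kılınç-Karzan [17]. The point of (2.8) is that the projection contains nothing outside the image itself. As far as we recall, the bound $\epsilon<1/3$ already occurs in the analysis along rays in [6, 8], and we claim no novelty for that monotonicity.

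*Remark 2* If the equality in (1.5) is replaced by $h(s)A^Ts+\theta C=0$, it becomes linear in $w$. For $\epsilon\le1/3$ and $B\succeq0$, this modified subproblem is (2.9) with the equality $A^Tw+\theta C=0$, whether or not $C=0$. By (2.10) and $h\ge3/8$, it is feasible whenever $\|\tilde s\|\le3\Delta/8$.

For the unmodified subproblem, uniqueness persists near feasibility, with a constant independent of the dimension.

**Theorem 2.2** *For each $\epsilon<1/3$ there is $\kappa>0$, depending only on $\epsilon$, with the following property. If $B\succ0$ and*

$$\|\tilde s\|\bigl(\|g\|+\Delta\|B\|\bigr)\le\kappa\,\Delta^2\lambda_{\min}(B), \tag{2.12}$$

*then (1.4)–(1.5) has exactly one KKT point.*

*Proof* We take $\kappa\le1/2$, so that $\delta=\|\tilde s\|\le1/2$. A global minimizer exists and is a KKT point. Let $s_*$ be any KKT point, so that

$$\nabla\psi(s_*)+\pi+\lambda s_*=0,\qquad\pi\perp\mathcal V,\quad\lambda\ge0,\quad\lambda(1-\|s_*\|)=0.$$

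The inner product with $s_*-\tilde s$ gives $\lambda\le\|\nabla\psi(s_*)\|/\sqrt{1-\delta^2}$. The inner product with $\tilde s$ then gives $|\pi^T\tilde s|\le2\delta\|\nabla\psi(s_*)\|$.

On $\mathcal B$ we have $3/8\le h\le3$ and $\|\nabla\psi\|\le M_1(\|g\|+\|B\|)$ for an absolute constant $M_1$. By (2.4) and (2.7),

$$\sqrt{D(F(s))}=h(s)J(s)\ge(1-3\epsilon)^2/16.$$

Hence $r_+$ is smooth near $W_0$, and $\|\nabla^2r_+\|\le M_2$ on $W_0$, where $M_2$ depends only on $\epsilon$. Define

$$\Lambda(w)=q(w)+\frac{\pi^T(w-r_+(w)\tilde s)}{h(s_*)}.$$

By (2.12), $\|\nabla^2\Lambda-B\|\le\frac{16}3M_1M_2\kappa\lambda_{\min}(B)$ on $W_0$. For sufficiently small $\kappa$, $\Lambda$ is therefore strictly convex on $W_0$.

Now $\Lambda(F(s))=\psi(s)+h(s)\pi^T(s-\tilde s)/h(s_*)$. This function equals $\psi$ on $\mathcal S$, and its gradient at $s_*$ is $-\lambda s_*$. Let $w_*=F(s_*)$. For $w\in W_0$, the preimage of the segment $[w_*,w]$ is a smooth curve in $\mathcal B$. Differentiating along it gives $\nabla\Lambda(w_*)^T(w-w_*)\ge0$. Thus $w_*$ is the unique minimizer of $\Lambda$ on $W_0$, and $s_*$ is the unique global minimizer of $\psi$ on $\mathcal S$. □

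## 3 The number of local minimizers

In this section we show that each hypothesis of Theorem 2.1 is needed, and we determine the order of the number of local minimizers without it. We call the model *conic on $\mathcal S$* if $1/h$ is affine on $\mathcal S$.

We first construct a quadratic whose minimum over the ball $\|Y\|^2\le1/x$ oscillates about $x$. The rational function in the proof has the form used by Newman [18] to approximate $|x|$.

**Lemma 3.1** *For every $N\ge1$ there are a positive, strictly convex quadratic function $\Phi$ on $R^N$ and numbers $0<x_1<\dots<x_{2N+1}$ such that:*

*(i) for odd $j$, $\Phi(Y)<x_j$ for some $Y$ with $\|Y\|^2=1/x_j$;*

*(ii) for even $j$, $\Phi(Y)>x_j$ for all $Y$ with $\|Y\|^2\le1/x_j$.*

*Proof* Write $P(x)=\prod_{j=1}^{2N+1}(x+j)=P_0(x^2)+xP_1(x^2)$. The polynomials $P_0$ and $P_1$ have degree $N$ and positive coefficients. Let $S=2P_0/P_1$. Evaluating $P$ on the imaginary axis gives

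$$S(-\omega^2)=2\omega\cot\varphi(\omega),\qquad\varphi(\omega)=\sum_{j=1}^{2N+1}\arctan(\omega/j).$$

On $(0,\infty)$ we have $\varphi'>0$, and $\varphi$ increases from $0$ to $(N+\frac12)\pi$. Let $\varphi(\omega_i)=i\pi$ for $i=1,\dots,N$. Then $S$ has a simple pole at $-\omega_i^2$ with residue $-4\omega_i^2/\varphi'(\omega_i)<0$. These are all its poles, so

$$S(\lambda)=S_\infty-\sum_{i=1}^N\frac{\tau_i^2}{\lambda+\omega_i^2}$$

with real $S_\infty$ and $\tau_i$. Define $\Phi(Y)=S_\infty+\sum_i(\omega_i^2Y_i^2-2\tau_iY_i)$. For $\lambda\ge0$,

$$\min_Y\{\Phi(Y)+\lambda\|Y\|^2\}=S(\lambda), \tag{3.1}$$

and the minimizer satisfies $\|Y\|^2=S'(\lambda)$. In particular, $\Phi\ge S(0)>0$.

The function $e(x)=S(x^2)-2x=2P(-x)/P_1(x^2)$ vanishes at $1,\dots,2N+1$ and has sign $(-1)^j$ on $(j,j+1)$ for $j\le2N$. By Rolle's theorem, choose $x_j\in(j,j+1)$ with $e'(x_j)=0$, that is, $S'(x_j^2)=1/x_j$. If $\|Y\|^2\le1/x_j$, then (3.1) gives

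$$\Phi(Y)\ge S(x_j^2)-x_j=x_j+e(x_j),$$

with equality at a point where $\|Y\|^2=1/x_j$. This proves (i) and (ii) for $j\le2N$. Finally, take $x_{2N+1}$ larger than both $2N+1$ and $\max_{\|Y\|\le1}\Phi(Y)$. □

The next lemma turns sign changes on a section of $W$ into local minimizers of the subproblem.

**Lemma 3.2** *Let $L$ be an affine subspace of $R^n$, $G$ a quadratic function on $L$, and $x(\cdot)$ a continuous function on $W\cap L$. Let $x_1<\dots<x_{2N+1}$, and put $W_j=\{w\in W\cap L:x(w)=x_j\}$. Suppose that $G<0$ somewhere on $W_j$ for odd $j$, and that $G>0$ on $W_j$ for even $j$.*

*Then for some $g$ and $B$, subproblem (1.4)–(1.5) has at least $N+1$ strict local minimizers with pairwise different values. If $G$ is convex, we can take $B\succ0$.*

*Proof* The levels $x_2,x_4,\dots,x_{2N}$ divide $\{w\in W\cap L:G(w)\le0\}$ into $N+1$ disjoint compact sets. Each contains a point where $G<0$. Choose neighborhoods $U_0,\dots,U_N$ of these sets that are open in $W$ and have disjoint closures.

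Extend $G$ to $R^n$ through the orthogonal projection onto $L$. At each point of the compact set $W\setminus\bigcup U_i$, either $G>0$ or $\operatorname{dist}(w,L)>0$. So for large $M$ and then small $\sigma>0$, the quadratic

$$G_1(w)=G(w)+M\operatorname{dist}(w,L)^2+\sigma\|w\|^2$$

is positive on that set and negative somewhere in every $U_i$. The same holds for $G_1(w)+p^Tw$ when $\|p\|$ is small. If $G$ is convex, then $G_1$ is strictly convex.

The functions $m_i(p)=\min_{w\in\overline U_i}\{G_1(w)+p^Tw\}$ are finite and concave, hence differentiable almost everywhere. Where $m_i$ is differentiable, the minimizer $w_i$ is unique and equals $\nabla m_i(p)$. For $i\ne k$ the gradients of $m_i$ and $m_k$ thus differ almost everywhere, so the closed set $\{m_i=m_k\}$ has empty interior.

We can therefore choose a small $p$ for which all $w_i$ are unique and all $m_i(p)$ are different. Since $m_i(p)<0$, we have $w_i\in U_i$. Thus $w_i$ is a strict local minimizer on $W$. Let $q$ be $G_1(w)+p^Tw$ without its constant term. The map $F$ is continuous and has finite fibers by Lemma 2.1. Hence each preimage of $w_i$ is a strict local minimizer of $\psi$ on $\mathcal S$. □

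**Theorem 3.1** *Let $d\ge5$, and fix the constraints (1.5) and vectors $a,b,c$ satisfying (1.6).*

*(a) If $C\ne0$ and the model is not conic on $\mathcal S$, then some $g$ and $B\succ0$ give at least $d-2$ strict local minimizers.*

*(b) If $C=0$ and the model is not conic on $\mathcal S$, then some $g$ and symmetric $B$ give at least $d-3$ strict local minimizers.*

*(c) If $C=0$, $J<0$ somewhere on $\mathcal S$, and the projections of $a+c$ and $b+c$ onto $\mathcal V$ are linearly independent, then some $g$ and $B\succ0$ give at least $d-2$ strict local minimizers.*

*In each case these minimizers have pairwise different values.*

*Proof* Choose a three-dimensional subspace $E\subset\mathcal V$ containing the projections of $a,b,c$ onto $\mathcal V$. Let $E'$ be its orthogonal complement in $\mathcal V$. In (b) and (c) we replace $a,b,c$ by these projections, which changes nothing on $\mathcal V$.

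Take $N=d-3$ in (a) and (c), and $N=d-4$ in (b). Let $\Phi$ and $x_j$ be given by Lemma 3.1. Since $\Phi>0$, the quadratic form $\widehat\Phi(t,y)=t^2\Phi(y/t)$ is positive semidefinite.

For small $\eta>0$ we construct $L$, $G$ and $x(\cdot)$ so that each $W_j$ is parametrized by a ball in $R^N$, with

$$\|Y\|^2\le\frac1{x_j}+O(\eta),\qquad G=\sigma_j\bigl(\Phi(Y)-x_j\bigr)+\Theta+O(\eta). \tag{3.2}$$

Here $\sigma_j>0$ does not depend on $\eta$, the errors are uniform in $Y$, and $\Theta\ge0$ vanishes on the boundary of the ball. By Lemma 3.1, the hypotheses of Lemma 3.2 then hold for small $\eta$. It remains to arrange (3.2), with $G$ convex in (a) and (c).

*Case (a).* The function $h$ is constant in the directions of $E'$. Hence $1/h$ is not affine on some chord $s(t)=s_0+tv$, $0\le t\le1$, of the ball $\mathcal S\cap(\tilde s+E)$, where $\|s_0\|=\|s_0+v\|=1$. Since $v\in\mathcal V$ and $s_0\notin\mathcal V$, these two vectors are independent. Let $L=\operatorname{span}\{s_0,v\}\oplus E'$. As $F(s)\in L$ exactly when $s\in L$,

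$$W\cap L=\{F(s(t))+y:\ 0\le t\le1,\ y\in E',\ \|y\|^2\le R(t)\},$$

$$R(t)=h(s(t))^2\|v\|^2t(1-t)=\rho t+O(t^2),\qquad\rho>0.$$

The coordinates of such a point along $s_0$ and $v$ are $\gamma/(\alpha\beta)$ and $t\gamma/(\alpha\beta)$, evaluated at $s(t)$. In particular, $t$ is continuous on $W\cap L$.

Because $\alpha\beta/\gamma$ is not affine in $t$, the polynomials $\gamma$, $t\gamma$, $\alpha\beta$ form a basis of the polynomials of degree at most two. Let $T(t)=1+T_1t+T_2t^2$ be $\alpha\beta$ divided by its value at $t=0$. It follows that there are affine functions $X_1,X_2$ on $L$ with

$$X_1=t/T(t),\qquad X_2=t^2/T(t)\qquad\text{on }W\cap L.$$

On this set they satisfy $X_1^2+T_1X_1X_2+T_2X_2^2=X_2$. Fix $M$ so large that

$$G_0=X_1^2+(T_1-1)X_1X_2+(T_2+M)X_2^2-X_2$$

is convex. Then $G_0=(-t^3+Mt^4)/T(t)^2$ on $W\cap L$. Identify $E'$ with $R^N$ and define the convex quadratic

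$$G=\widehat\Phi\Bigl(\frac{X_1}\eta,\frac y{\sqrt{\rho\eta}}\Bigr)+\frac{G_0}{\eta^3}.$$

The substitution $t=\eta x$, $y=x\sqrt{\rho\eta}\,Y$ gives (3.2) with $\sigma_j=x_j^2$ and $\Theta=0$.

*Case (b).* We first show that $r_+^2=\ell^2+D/4+\ell\sqrt D$ is not a polynomial near $0$. Otherwise $D$ would be the square of a rational function, and hence of a polynomial. By (2.3) this forces $D=(1+p_2^Tw)^2$ and $p_1=\pm p_2$. Then $c=-b$ or $c=-a$, and the model is conic.

Since $r_+(0)=D(0)=1$, we can therefore find $w_0,v\in E$ with

$$D(w_0)>0,\qquad\|w_0\|<r_+(w_0),\qquad\frac{d^3}{dt^3}r_+(w_0+tv)^2\Big|_{t=0}>0.$$

Choose a unit vector $u\in E'$. Add a positive multiple of $u$ to $w_0$ so that $\|w_0\|=r_+(w_0)$, and subtract a large positive multiple of $u$ from $v$. These changes do not affect $r_+(w_0+tv)$, and they give

$$R(t):=r_+(w_0+tv)^2-\|w_0+tv\|^2=\rho t+\rho_2t^2+\rho_3t^3+O(t^4)$$

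with $\rho>0$ and $\rho_3>0$. Let $L=\{w_0+tv+y:t\in R,\ y\in E',\ y\perp u\}$. By (2.5), for small $t>0$ such a point lies in $W$ exactly when $\|y\|^2\le R(t)$. Define

$$G=\widehat\Phi\Bigl(\frac t\eta,\frac y{\sqrt{\rho\eta}}\Bigr)+\frac{\rho t+\rho_2t^2-\|y\|^2}{\rho_3\eta^3}.$$

The substitution of case (a) gives (3.2) with $\sigma_j=x_j^2$ and $\Theta=(R(t)-\|y\|^2)/(\rho_3\eta^3)$.

*Case (c).* Since $J(0)=1$ and $J$ depends only on the component in $E$, there is $s_1\in E$ with $\|s_1\|<1$ and $J(s_1)=0$. Let $w_1=F(s_1)$. By (2.4), $h(s_1)$ is a double root of $H(w_1,\cdot)$. Thus $D(w_1)=0$ and $\ell(w_1)=h(s_1)>\|w_1\|$.

The vectors $p_1,p_2$ are independent by hypothesis. Let $v_0\in E$ be nonzero and orthogonal to both. The concave function $\phi(w)=\ell(w)-\|w\|$ is positive at $w_1$ and tends to $-\infty$ along the ray $w_1+tv_0$, $t\ge0$. Let $w_0$ be its zero on this ray. Then $D(w_0)=0$, and $w_0\ne0$ because $\phi(0)=1/2$. Concavity gives $\nabla\phi(w_0)^Tv_0<0$.

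Since $\nabla D(w_0)=2p_2+2(p_1^Tw_0)p_1$, the vectors $p_1$, $\nabla D(w_0)$, $\nabla\phi(w_0)$ form a basis of $E$. Choose $v,v'\in E$ whose inner products with this basis are $(1,0,-\frac12)$ and $(0,1,0)$, respectively. Set

$$\zeta=2\eta^5/\|w_0\|,\qquad w(t)=w_0+tv+\zeta v',\qquad L=\{w(t)+y:t\in R,\ y\in E'\}.$$

Then $D(w(t))=t^2+\zeta$ and $\phi(w(t))=-t/2+O(t^2+\zeta^2)$. For $t=\eta^2x$ with $x>0$ fixed, we obtain

$$r_+(w(t))-\|w(t)\|=\tfrac12\bigl(\sqrt{t^2+\zeta}-t\bigr)+O(\eta^4)=\frac{\eta^3}{2\|w_0\|x}+O(\eta^4),$$

$$r_+(w(t))+\|w(t)\|=2\|w_0\|+O(\eta^2).$$

By (2.5), $w(t)+y\in W$ exactly when $\|y\|^2$ is at most the product of these two quantities, which is $\eta^3/x+O(\eta^4)$. The convex quadratic

$$G=\Phi(y/\eta^{3/2})-t/\eta^2$$

therefore satisfies (3.2) with $Y=y/\eta^{3/2}$, $\sigma_j=1$ and $\Theta=0$. □

*Remark 3* The exception in (a) and (b) is necessary. If $1/h=k_0+k^Ts$ on $\mathcal S$, then $Z$ is a compact section of a second-order cone by the hyperplane $k_0r+k^Tw=1$. It is therefore an ellipsoid, and by [1] there is at most one local nonglobal minimizer. Hence, for $d\ge6$, Martínez's bound holds for all $g$ and $B$ if and only if the model is conic on $\mathcal S$.

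For the upper bound we use the multihomogeneous Bézout theorem [19] in the following form. Suppose that four polynomials in $(\xi,\lambda)\in\mathbb C^3\times\mathbb C$ have degree at most $2$ in $\xi$ and degrees at most $n_1,\dots,n_4$ in $\lambda$. Then they have at most $8(n_1+\dots+n_4)$ isolated common zeros.

**Theorem 3.2** *For every $g$ and symmetric $B$, subproblem (1.4)–(1.5) has at most $20d+16$ strict local minimizers.*

*Proof* Let the columns of $Q$ be an orthonormal basis of $\mathcal V$. Write $w=r\tilde s+(1-\|\tilde s\|^2)^{1/2}Qu$ and $z=(u,r)\in R^{d+1}$. By Lemma 2.1, the subproblem amounts to minimizing a quadratic $\frac12z^T\Gamma z+p^Tz$ over

$$Z=\{z:\ r>0,\ z^T\Sigma z\le0,\ H(z)=0\}.$$

Here $\Sigma=\operatorname{diag}(I,-1)$ and $H(z)=(l_1^Tz)(l_2^Tz)-l_3^Tz$, where the vectors $l_i$ represent the linear forms in (2.2). On $Z$ we have $z^T\nabla H=l_3^Tz>0$. Hence $\nabla H\ne0$ on $Z$, and $\nabla H$ and $\Sigma z$ are independent on the boundary $\partial Z$, where $z^T\Sigma z=0$.

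Suppose that there are $k$ strict local minimizers. Every sufficiently small perturbation of $(\Gamma,p)$ has at least $k$ local minimizers, one near each of them. We may therefore assume that $\Gamma$ is invertible, and bound the number of local minimizers for almost every $p$. Put $\chi(\lambda)=\det(\Gamma+\lambda\Sigma)$. The critical points on $\partial Z$ satisfy

$$(\Gamma+\lambda\Sigma)z+p+\nu\nabla H(z)=0,\qquad H(z)=0,\qquad z^T\Sigma z=0. \tag{3.3}$$

Consider the smooth map

$$(z,\lambda,\nu)\mapsto-(\Gamma+\lambda\Sigma)z-\nu\nabla H(z)$$

from the $(d+1)$-dimensional manifold $\partial Z\times R^2$ to $R^{d+1}$. By Sard's theorem, almost every $p$ is a regular value. Almost every $p$ also lies outside the image of the null set $\{\nu\chi(\lambda)=0\}$. For such $p$, at every solution with $z\in\partial Z$, we have $\nu\chi(\lambda)\ne0$ and the Jacobian of (3.3) is nonsingular. These solutions are thus isolated among the complex solutions, and the objective is a Morse function on $\partial Z$.

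Introduce $\xi_1=\nu l_2^Tz$, $\xi_2=\nu l_1^Tz$ and

$$\hat z=-\operatorname{adj}(\Gamma+\lambda\Sigma)\,(p+\xi_1l_1+\xi_2l_2-\nu l_3).$$

Where $\nu\chi\ne0$, the substitution $z=\hat z/\chi$ gives a homeomorphism between the complex solutions of (3.3) and those of

$$\chi\xi_1=\nu l_2^T\hat z,\qquad\chi\xi_2=\nu l_1^T\hat z,\qquad\xi_1l_1^T\hat z=\nu l_3^T\hat z,\qquad\hat z^T\Sigma\hat z=0. \tag{3.4}$$

These equations have degree at most $2$ in $(\xi_1,\xi_2,\nu)$. Their degrees in $\lambda$ are at most $d+1$, $d+1$, $d$ and $2d$. Hence there are at most $40d+16$ critical points on $\partial Z$.

For $d\ge2$, $\partial Z$ is a compact connected manifold without boundary. By the Morse inequalities [20], a Morse function on it with $k_0$ local minimizers has at least $k_0-1$ critical points of index one. Thus $k_0\le20d+8$. This bound also holds for $d=1$, when $\partial Z$ has two points.

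For interior critical points, apply the same argument with $\lambda=0$ and without the last equations of (3.3) and (3.4). Three equations of degree at most two in three unknowns remain, and they have at most $8$ isolated solutions. Therefore $k\le20d+16$. □

**Theorem 3.3** *Let $d\ge5$ and $0<\epsilon<1$, and fix the constraints (1.5). Let $\mathcal N$ be the largest number of strict local minimizers over all $a,b,c$ satisfying (1.6), all $g$ and all $B\succ0$. Then*

$$\begin{cases}\mathcal N=1,&\text{if }C=0\text{ and }\epsilon\le1/3,\\ d-2\le\mathcal N\le20d+16,&\text{otherwise.}\end{cases} \tag{3.5}$$

*If all symmetric $B$ are allowed, the largest number lies between $d-3$ and $20d+16$ in both cases.*

*Proof* Theorems 2.1 and 3.2 give the first line and the upper bounds. Let $u\in\mathcal V$ be a unit vector. The model with $a=b=\epsilon u$ and $c=0$ is not conic on $\mathcal S$. So Theorem 3.1(a) and (b) give the lower bounds for $C\ne0$ and for symmetric $B$.

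Let $C=0$ and $\epsilon>1/3$. For $a=b=c=-\epsilon u$,

$$J(u)=\frac{(1+\epsilon)(1-3\epsilon)}{1-\epsilon}<0.$$

A small rotation of $b$ within $\mathcal V$ preserves this inequality and makes $a+c$ and $b+c$ independent. Theorem 3.1(c) then applies. □

## 4 Examples

The constructions of Section 3 use widely separated scales and do not control the condition number of $B$. The following examples, which can be checked by hand, show that a local nonglobal minimizer already occurs with $B=I$ and $\Delta=1$.

**Example 1** Let $C=0$, $d\ge1$ and $1/3<\epsilon<1$. This range includes the value $0.6$ used in the experiments of [7]. Take a unit vector $u\in\mathcal V$, and set $a=b=c=-\epsilon u$ and $g=u$. Then $u^TF(s)=\vartheta(u^Ts)$, where

$$\vartheta(t)=\frac{t(1-\epsilon t)}{(1+\epsilon t)^2},\qquad\vartheta'(t)=\frac{1-3\epsilon t}{(1+\epsilon t)^3}.$$

For feasible $s\ne u$ near $u$, we have $\vartheta(u^Ts)>\vartheta(1)>0$. Hence $\psi(s)>\psi(u)>\psi(0)$. The full step in the steepest *ascent* direction is thus a strict local minimizer. In particular, the constant $1/3$ is sharp in every dimension.

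**Example 2** Let $n=2$, and let the equality constraint be $s_2=3/5$. Take $a=-b=(1/4,0)^T$, $c=0$ and $g=(1,-50)^T$, so that $\epsilon=1/4$. With $t=s_1\in[-4/5,4/5]$,

$$\psi=(t-30)h+\tfrac12\bigl(t^2+\tfrac9{25}\bigr)h^2,\qquad h=(1-t^2/16)^{-1}.$$

At the endpoints $h=25/24$. The quotient $\psi'/h^2$ is about $3.14$ at the left endpoint and about $-1.06$ at the right endpoint. Both endpoints are therefore strict local minimizers, and their values differ by $5/3$.

## 5 Conclusions

At a feasible iterate with a positive definite model matrix, the fractional trust region subproblem is a second-order cone program up to the sharp threshold $\epsilon=1/3$. Outside this regime, the worst-case number of strict local minimizers grows linearly with the dimension. For $d\ge6$, the conic models are the only fractional models that always have at most one local nonglobal minimizer.

The lower bounds treat $g$ and $B$ as free data. They do not show that the interpolation and quasi-Newton updates of [7] generate such instances. Nor are they hardness results: the lifted problem has a fixed number of quadratic constraints, the setting of Bienstock's polynomial-time approximation algorithm [21]. The exact constant in the linear growth remains open, as does the convergence analysis of a method based on the modified subproblem of Remark 2.
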